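# Distributed Bandits with Arbitrary Reward Classes under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that play a common stochastic bandit for $T$ steps and exchange bits with a server. The action set and the class of mean reward functions are arbitrary. Let $H$ be the metric entropy of the class, and take any centralized algorithm with regret $R_{\mathsf A}$ over $MT$ plays under martingale noise of bounded variance. For every $B\ge H$, we convert it into a distributed algorithm that uses $\tilde O(B)$ bits per agent in each direction and has regret $\tilde O(R_{\mathsf A}+H\sqrt{MT/B}+MH)$. No linearity, convexity or bound on the eluder dimension is required. In the worst case over classes and up to logarithmic factors, we show that $H$ bits are necessary on each link and that both additive terms are unavoidable.

## 1 Introduction

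Learners that pool all their observations can approach the performance of a single learner holding their combined sampling budget, but their communication then grows with the amount of data. Salgia and Zhao (2023) asked how many bits are really needed to retain the regret of centralized learning. For linear bandits on the unit ball of $\mathbb R^d$, their algorithm PLS does so, up to logarithmic factors, with $O(d\log(MT))$ bits per agent.

This is about the cost of writing down the unknown parameter once. PLS achieves it by exchanging low-dimensional linear statistics, which most models do not have. Is the low cost a consequence of linearity, or does one description of the model suffice in every bandit problem? If it does, can a single method achieve it for all of them?

### 1.1 Main Results

We show that one description of the model suffices. Let $\mathcal F$ be any class of mean reward functions and let $H$ be its entropy, defined in (2). For a finite class, $H$ is about $\log|\mathcal F|$. For a class with $p$ bounded Lipschitz parameters, it is $\tilde O(p)$.

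Our first result is a black-box reduction called *Predict, Execute and Correct* (PEC). Given a centralized algorithm $\mathsf A$ and a budget $B\ge H$, PEC uses $\tilde O(B)$ bits per agent on each link and has regret

$$\tilde O\Big(R_{\mathsf A}+H\sqrt{MT/B}+MH\Big).\tag{1}$$

Here $R_{\mathsf A}$ is the regret that $\mathsf A$ guarantees over $MT$ plays, for the same mean rewards, when the noise has conditional mean zero and bounded conditional variance. Thus $\tilde O(H)$ bits preserve any such guarantee of order at least $\sqrt{HMT}$, once $T\ge MH$.

Our second result is a converse. For some classes, a budget well below $H$ on either link multiplies the regret by a polynomial factor. For larger budgets, neither additive term in (1) can be improved in general by more than logarithmic factors.

As an application, the decision-estimation bound of Foster et al. (2021) holds for every class with $\tilde O(H)$ bits per agent, up to the same logarithmic factors and additive terms. For $s$-sparse linear bandits on any compact action set, $\tilde O(s)$ bits suffice on both links. Sparse-PLS is designed for the unit ball and uses $\tilde O(d)$ bits on the downlink.

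The main idea is to replace the true rewards by *virtual rewards* that are exactly unbiased and have bounded variance, yet are known in advance to all parties except on at most $H$ occasions. Only the exceptions need to be broadcast.

### 1.2 Related Work

One group of works obtains low total communication for specific models. Wang et al. (2020) use $O(\log(MK))$ numbers per agent for $K$-armed bandits and $\tilde O(d)$ for linear bandits. Amani et al. (2023) treat linear bandits with stochastic contexts. Pavlovic et al. (2024) treat kernel bandits, with a cost governed by the information gain. Salgia and Zhao (2023), the closest work to ours, count bits on both links. All of these algorithms rely on arm-wise or linear statistics.

A second group limits the feedback per play or per batch. The quantizer of Hanna et al. (2022) applies to existing algorithms, but sends a few bits for every play. Mitra et al. (2023) and Lau et al. (2026) study linear bandits with a constrained uplink. For general function classes, Kong et al. (2021) obtain rare policy updates under a bound on the eluder dimension. To our knowledge, no earlier result bounds the communication for arbitrary bandit classes by their entropy alone.

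No such bound holds for passive data. Finding one biased coordinate among $d$ is a problem of entropy $\log d$, yet matching its centralized sample size takes communication polynomial in $d$ (Shamir, 2014; Braverman et al., 2016). PEC avoids this obstruction because a bandit learner can repeat an action.

We borrow two main tools. The first is prediction by the median of a shrinking candidate set. This is the halving algorithm (Littlestone, 1988), as used in distributed classification by Balcan et al. (2012) and in the median mechanism of Roth and Roughgarden (2010). The second is debiasing by a randomly truncated telescoping sum (McLeish, 2011; Rhee and Glynn, 2015). The new elements are their use to simulate an arbitrary bandit algorithm, a scheduler that controls the regret of speculative play, and the lower bounds.

## 2 Problem Formulation

Let $\mathcal A$ be an action set and $\mathcal F$ a known class of functions from $\mathcal A$ to $[0,1]$. All spaces are standard Borel and all maps are measurable. An instance assigns to each action $a$ an unknown reward distribution with mean $f(a)$ and variance at most $1$, where $f\in\mathcal F$. After rescaling, this includes the sub-Gaussian linear model.

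At each time $t\le T$, each agent $j\le M$ plays an action $a_t^j$ and privately observes an independent reward from its distribution. With $f^*=\sup_a f(a)$ and $\Delta(a)=f^*-f(a)$, the regret is

$$R(T)=\mathbb E\sum_{j=1}^M\sum_{t=1}^T\Delta(a_t^j).$$

Write $n=MT\ge2$ and $L=2\lceil\log_2n\rceil+1$, so that $2^{-L}\le1/(2n^2)$. The notation $\tilde O$ hides powers of $L$. The letters $C$ and $c$ denote positive absolute constants.

Between time steps, agents exchange finitely many bits with a server. All parties share a random seed. Silence is not a signal: whether a bit is due on a link, and in which direction, is determined by the time, the seed and the bits that have already crossed that link. The costs $C_{\rm u}(T)$ and $C_{\rm d}(T)$ are the largest numbers of bits that any agent sends and receives, respectively, on any run.

Fix $\varepsilon\ge0$ and a finite set $\mathcal V_0\subseteq\mathcal F$ such that every member of $\mathcal F$ is within $\varepsilon$ of a member of $\mathcal V_0$ in the supremum norm. Define

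$$H=1+\log_2|\mathcal V_0|+n\varepsilon^2.\tag{2}$$

Our results hold for every such choice, so the cover may be chosen to minimize $H$.

A centralized algorithm $\mathsf A$ draws actions $x_1,\dots,x_n$, each from a distribution that depends on the earlier actions and rewards. A reward process is *admissible for $f$* if, given the past and $x_i$, the $i$-th reward has mean $f(x_i)$ and variance at most $1$. This is the finite-variance assumption used, for example, by Shao et al. (2018). Our benchmark is

$$R_{\mathsf A}(f)=\sup\ \mathbb E\sum_{i=1}^n\Delta(x_i),$$

where the supremum is over processes admissible for $f$. Guarantees that hold only for light-tailed or identically distributed noise are not covered. Section 6 shows that this benchmark has the familiar rates in standard models.

## 3 Predict, Execute and Correct

### 3.1 The Basic Structure of PEC

**Prediction.** A *query* asks for $f(a)$ to a given tolerance and is measured by playing $a$ repeatedly. All parties predict the answer by the median over a common set of candidate functions. An accurate prediction serves as the answer. An inaccurate one eliminates half of the candidates, so such *surprises* are rare.

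**Debiasing.** Predicted answers are biased and cannot be given to $\mathsf A$ as rewards. PEC therefore refines each answer a random number of times, reaching tolerance $2^{-k}$ with probability about $4^{-k}$. This removes the bias, and each scale contributes equally to the cost and to the variance. The resulting rewards are heavy-tailed, which explains our benchmark.

**Speculation.** By assuming that no surprise will occur, every party can compute all future plays, and the agents can perform them in parallel. Plays beyond the next surprise are not controlled by the guarantee of $\mathsf A$. PEC therefore samples each stretch of planned plays before executing it, and splits the stretch if it looks too costly.

### 3.2 Detailed Description of PEC

#### 3.2.1 Queries and Virtual Rewards

**Estimates.** Each observed reward is clipped to $[-n,n+1]$ and then rounded randomly, without bias, to a neighbouring integer. An *estimate* from $L$ groups of $s$ such rewards is the median of the $L$ group averages, clipped to $[0,1]$.

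**Queries.** A query $(a,k)$ has level $k\in\{1,\dots,L\}$ and tolerance $\tau_k=2^{-k}$. It is *coarse* if $\tau_k\ge2\varepsilon$ and *fine* otherwise. It is measured by an estimate $\hat y$ from $L$ groups of $s_k=576\cdot4^k$ plays of $a$.

Let $\mathcal V$ be the candidate set, initially $\mathcal V_0$, and let $\mu(a)$ be the lower median of the values $g(a)$, $g\in\mathcal V$.

- If the query is coarse and $|\hat y-\mu(a)|\le\frac34\tau_k$, its answer is $\mu(a)$.
- Otherwise the query is a *surprise*, and its answer is $\hat y$.

After a coarse surprise, $\mathcal V$ retains only those $g$ for which $g(a)$ lies strictly on the same side of $\mu(a)$ as $\hat y$. If none remain, communication stops and the agents play arbitrarily.

**Virtual rewards.** Put $q_k=\min\{1,L4^{1-k}\}$, so that $q_0=q_1=1$. When $\mathsf A$ selects $x$, issue the queries $(x,1),(x,2),\dots$ in order. After level $k<L$, continue with probability $q_{k+1}/q_k$. Let $\kappa$ be the last level reached, let $z_1,\dots,z_\kappa$ be the answers, and put $z_0=0$. Return to $\mathsf A$ the reward

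$$\tilde y=\sum_{k=1}^{\kappa}\frac{z_k-z_{k-1}}{q_k}.\tag{3}$$

The shared seed supplies an independent variable for each action draw of $\mathsf A$ and for each continuation decision. Beyond step $n$, let $\mathsf A$ repeat a fixed action.

#### 3.2.2 Parallel Execution

An *epoch* lasts until the next surprise is announced or time runs out. At its start, every party continues the procedure above from the current state, pretending that each query is answered by its prediction. Writing out the $Ls_k$ plays of each query in order gives a common *list* of actions. PEC applies two operations to intervals $I$ of this list.

**Execute$(I)$.** Divide $I$ into $M$ equal consecutive pieces. Agent $j$ plays piece $j$ and reports two things:

- the first surprise, if any, among the queries lying wholly in its piece;
- its contributions to the $L$ group sums of each of the at most two other queries that meet its piece.

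The server adds these contributions to any received earlier in the epoch. If some completed query is a surprise, the server announces the earliest one and its answer. Everyone then discards the rest of the list, updates the state and begins a new epoch.

**Sample$(I,\nu)$.** The agents jointly play $\nu$ actions drawn independently and uniformly from $I$, in $L$ equal groups, and send their contributions to the group sums. The server forms the estimate. These rewards are used only for scheduling.

**Setting policy parameters.** Let $U=ML$ and $r(\nu)=6\sqrt{L/\nu}$. Let $w$ be the largest number of the form $2^iU$, with $i\ge0$, that is at most $\max\{U,n/B\}$. In the following procedures, the server broadcasts the outcome of each comparison. The end of an epoch aborts all calls in progress.

> **Algorithm 1: One epoch of PEC**
>
> 1. Cut the list into blocks of lengths $U,2U,4U,\dots,w,w,w,\dots$, and set $D\leftarrow1$.
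> 2. For each block $I'$ in order, run Process$(I')$ and then set $v\leftarrow\mathrm{Sample}(I',|I'|)-r(|I'|)$.

> **Algorithm 2: Process$(I)$**
>
> 1. If $|I|>U$, *test* $I$: for $\nu=U,2U,\dots,|I|$, stop and *reject* $I$ if $\mathrm{Sample}(I,\nu)+r(\nu)<v-D/|I|$.
> 2. If $I$ was not rejected, run Execute$(I)$ and return.
> 3. Otherwise store $D$ in a local variable $D_0$. Process the first half of $I$ and then the second half. Set $D\leftarrow\max\{D,2D_0\}$.

The value $v$ is a lower confidence bound on the mean reward of the previous block. The allowance $D$ doubles only after plays requested by the simulation are known to have cost that much regret.

## 4 Performance Analysis

### 4.1 Regret Analysis

**Theorem 4.1.** *For every class $\mathcal F$, centralized algorithm $\mathsf A$, budget $B\ge H$ and instance with mean function $f\in\mathcal F$, PEC satisfies*

$$R(T)\le CL^4R_{\mathsf A}(f)+CL^2H\left(\sqrt{\frac{MT}{B}}+M\right).$$

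The proof compares PEC with a *serial run*, in which one learner measures the queries of Section 3.2.1 in order, with no time limit. The serial run makes two idealizations. An estimate with $|\hat y-f(a)|>\tau_k/4$ is replaced by $f(a)$, and a level-$L$ query is answered by $f(a)$. The first is rarely needed. The second concerns queries that are too long for PEC ever to complete.

**Lemma 4.2.** *In the serial run, the virtual rewards are admissible for $f$. The plays made for the first $n$ steps of $\mathsf A$ have expected total regret at most $CL^3R_{\mathsf A}(f)$.*

It remains to account for speculation. Let $\Delta(I)$ be the sum of the gaps of the actions in $I$. Charge $\Delta(I)$ for Execute$(I)$ and $\nu\Delta(I)/|I|$ for Sample$(I,\nu)$. Call a position of the list *confirmed* if it lies in an execution that finished without a surprise.

**Lemma 4.3.** *Suppose that every result of Sample$(I,\nu)$ in an epoch is within $r(\nu)$ of the average of $f$ over $I$. If the confirmed positions of the epoch have total gap $G$, then its total charge is at most $CL\big(G+ML+\sqrt{Ln/B}\big)$.*

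Confirmed plays are, with high probability, plays of the serial run, and there are at most $H$ epochs. Summing Lemma 4.3 over the epochs and applying Lemma 4.2 gives the theorem. Full proofs are in Appendix A.

### 4.2 Communication Cost

**Theorem 4.4.** *On every run, PEC has at most $H$ epochs and $O(BL+HL^3)$ communication rounds. Each message has $O(L^2)$ bits, and*

$$C_{\rm u}(T)=O(BL^3+HL^5),\qquad C_{\rm d}(T)=O(BL+HL^3).$$

**Remark 4.5.** A channel capacity of $O(\log^2(MT))$ bits per use therefore suffices for every class. Also, no action depends on rewards observed since the last round. Taking $M=1$ and $B=H$ thus converts $\mathsf A$ into an algorithm with $\tilde O(H)$ batches.

**Remark 4.6.** These guarantees are information-theoretic, since PEC stores a cover of $\mathcal F$. For linear bandits on the unit ball, PLS is computationally efficient and has smaller logarithmic factors.

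## 5 Lower Bounds on Communication Cost

**Theorem 5.1.** *Let $M,T\ge2$, and let the positive integer $m$ divide $T$. In each case below, there are a finite class with $\log_2|\mathcal F|\le CmL^2$ and a centralized algorithm with $\max_fR_{\mathsf A}(f)\le R_0$, such that every distributed algorithm obeying the stated constraint has regret at least $R_1$ on some instance with standard Gaussian noise.*

*(a) For $C_{\rm u}(T)\le B$, where $1\le B\le m$, and any $\alpha\in(0,1/2]$:*

$$R_1=\frac{\alpha n}{8},\qquad R_0=CL^2\left(\alpha n\Big(\frac Bm+\frac1M\Big)+m\right).$$

*(b) For $C_{\rm d}(T)\le m/4$, where $m\ge7L$:*

$$R_1=n/4,\qquad R_0=CLT.$$

*(c) For $C_{\rm u}(T)\le B$, where $B\ge m$, and any $\rho\ge1$ with $M\ge C\rho^2B/m$ and $T\ge C\rho^2B$:*

$$R_1=\frac{cm}{\rho}\sqrt{\frac nB},\qquad R_0=\frac{CL^2}{\rho}R_1.$$

*(d) With no communication constraint:*

$$R_1=Mm/4,\qquad R_0=CL^2m.$$

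These classes have $H=\tilde O(m)$. Parts (a) and (b) show that about $H$ bits per agent are needed on each link, even when the other link is free.

In part (c), take $\rho$ to be a large power of $L$. The distributed regret is then $\tilde\Omega(H\sqrt{n/B})$, and it exceeds the centralized regret by any prescribed polylogarithmic factor. For long horizons it also dominates $MH$. The middle term of (1) is therefore tight up to logarithmic factors for budgets from about $H$ to about $MH$. Part (d) accounts for the last term.

These are worst-case statements, and particular classes may need fewer bits. The proof is in Appendix B.

## 6 Leveraging Structure

To apply Theorem 4.1, one needs only a covering number and a centralized algorithm. A general supply of algorithms comes from the decision-estimation coefficient of Foster et al. (2021):

$$\mathrm{dec}_\gamma(\mathcal F)=\sup_{\bar f\in\mathrm{conv}(\mathcal F)}\ \inf_{\pi}\ \sup_{f\in\mathcal F}\ \mathbb E_{a\sim\pi}\Big[f^*-f(a)-\gamma\big(f(a)-\bar f(a)\big)^2\Big],$$

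where $\pi$ ranges over distributions on $\mathcal A$.

**Theorem 6.1.** *For every class $\mathcal F$ and every $\gamma>0$, there is a distributed algorithm with $\tilde O(H)$ bits per agent on each link and regret*

$$\tilde O\big(n\,\mathrm{dec}_\gamma(\mathcal F)+\gamma H+\sqrt{Hn}+MH\big).$$

The table lists some consequences of Theorems 4.1 and 6.1, with the additive term $MH$ omitted. In the first four rows, the action set is any compact subset of the unit ball, the parameter has norm at most one, and logarithms of the dimension are also hidden. Proofs are in Appendix C.

| Class | Regret | Bits per agent on each link |
|---|---|---|
| Linear in $\mathbb R^d$ | $\tilde O(d\sqrt n)$ | $\tilde O(d)$ |
| Linear with $K\ge2$ actions | $\tilde O(\sqrt{dn\log K})$ | $\tilde O(d)$ |
| $s$-sparse linear | $\tilde O(\sqrt{sdn})$ | $\tilde O(s)$ |
| Linear in a $p\times p$ matrix of rank $k$ | $\tilde O(\sqrt{p^3kn})$ | $\tilde O(pk)$ |
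| Lipschitz on $[0,1]^p$, $p$ fixed | $\tilde O(n^{(p+1)/(p+2)})$ | $\tilde O(n^{p/(p+2)})$ |

## 7 Conclusion

Low communication in distributed bandits does not depend on linear structure. For every reward class, roughly one description of the model per agent suffices to carry over any centralized finite-variance guarantee, up to logarithmic factors and two additive terms that are unavoidable in general. We leave open the optimal logarithmic factors, efficient implementations of the median predictor, and the question of which classes admit a similar reduction for algorithms that need light-tailed noise.

## Appendix A: Analysis for PEC

We begin with the median-of-means bound in the form that we need.

**Lemma A.1.** *Let actions be drawn independently from a distribution $\pi$, and let $s\le n$. An estimate from $L$ groups of $s$ plays is within $6/\sqrt s$ of $\mathbb E_\pi f$, except with probability at most $2^{-L}$.*

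*Proof.* Clipping changes the mean of a reward $y$ by at most $\mathbb E(|y-f(a)|-n)_+\le1/(4n)$. The rounded reward $Y$ satisfies $\mathbb E(Y-\frac12)^2\le1+\frac14+\frac14$. A group average therefore has mean squared error at most $3/(2s)+1/(16n^2)\le2/s$. It errs by more than $6/\sqrt s$ with probability below $1/16$. The median errs only if at least half of the groups do, which has probability at most $2^L16^{-L/2}=2^{-L}$. ∎

The resulting accuracy is $\tau_k/4$ for a level-$k$ query and $r(\nu)$ for Sample$(I,\nu)$.

### A.1 Proof of Lemma 4.2

In the serial run every estimate is within $\tau_k/4$ of $f(a)$, so every answer is within $\tau_k$.

Choose $f^\circ\in\mathcal V_0$ within $\varepsilon$ of $f$. At a coarse surprise with $\hat y>\mu(a)$,

$$f^\circ(a)\ge\hat y-\tau_k/4-\varepsilon\ge\hat y-\tfrac34\tau_k>\mu(a).$$

The other case is symmetric. Hence $f^\circ$ is never removed, and the run never stops.

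Condition on everything up to and including the choice of an action $x$ by $\mathsf A$. Put $Z_k=\mathbf 1\{\kappa\ge k\}/q_k$. Put $e_k=z_k-f(x)$ for $k\le\kappa$, and $e_k=0$ otherwise. Then $Z_0=1$, $|e_k|\le2^{-k}$ and $e_L=0$. Summation by parts in (3) gives

$$\tilde y-f(x)=e_0+\sum_{k=1}^LZ_k(e_k-e_{k-1})=\sum_{k=1}^Le_{k-1}(Z_{k-1}-Z_k).$$

The error $e_{k-1}$ is determined before the decision to enter level $k$. Given everything before that decision, $Z_k$ has mean $Z_{k-1}$. The terms of the last sum are therefore martingale differences, so $\mathbb E\tilde y=f(x)$ and

$$\mathbb E(\tilde y-f(x))^2\le\sum_{k=1}^L4^{1-k}\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)\le1.$$

The last step holds because a term vanishes if $q_k=1$ and is at most $1/L$ otherwise. Both conclusions persist when we condition only on $x$ and the history seen by $\mathsf A$. The virtual rewards are thus admissible.

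Under the same conditioning, the expected number of plays made for this step is

$$\sum_{k=1}^Lq_kLs_k\le2304L^3.$$

All of them are plays of $x$. Multiplying by $\Delta(x)$ and summing over the first $n$ steps completes the proof. ∎

### A.2 Proof of Lemma 4.3

Write $f(I)$ for the average of $f$ over $I$. Consider a tested interval $I$, and let $I'$ be the block preceding the block that contains it. Then $I'$ is confirmed, $|I|\le2|I'|$, and

$$f(I')-2r(|I'|)\le v\le f^*.$$

**The allowance.** If $I$ is rejected, then $f(I)<f^*-D/|I|$, that is, $\Delta(I)>D$. The allowance rises to $2D_0$ only after an interval rejected at allowance $D_0$ has been confirmed. Hence $D\le1+2G$ throughout the epoch.

**The cost of continuing.** If $I$ survives the sample of size $\nu$, then

$$\frac{\Delta(I)}{|I|}\le\frac{\Delta(I')}{|I'|}+\frac D{|I|}+2r(|I'|)+2r(\nu).$$

The next operation on $I$ is a larger sample or an execution. It has $\nu'\le\min\{2\nu,|I|\}$ plays. Both $|I'|$ and $\nu$ are at least $\nu'/2$, and $\nu'\le w$. The charge of this operation is therefore at most

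$$2\Delta(I')+D+24\sqrt{2Lw}\le X,\qquad\text{where } X=4G+1+34\sqrt{Lw}.$$

**Summing the charges.** The operations of the epoch fall into four kinds.

1. *Executions.* Those that are confirmed cost $G$ in total. At most one is unconfirmed, and it costs at most $\max\{U,X\}$.
2. *Samples that set $v$.* These are taken on distinct confirmed blocks and cost at most $G$ in total.
3. *Tests in calls that return.* The interval $I$ of such a call is confirmed, and its test costs at most $2\Delta(I)$. Each position lies in at most $L$ tested intervals, so the total is at most $2LG$.
4. *Tests in aborted calls.* These intervals are nested, so there are at most $L$ of them. Sample sizes double, so each test costs at most twice its last sample, hence at most $2\max\{U,X\}$.

The total is $O(L(G+U+\sqrt{Lw}))$. Finally, $w\le U+n/B$ and $L\le U$ give $\sqrt{Lw}\le U+\sqrt{Ln/B}$. ∎

### A.3 Proof of Theorem 4.1

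If $U>n$, then $R(T)\le n<ML$ and the claim holds. Assume $U\le n$.

We couple PEC with the serial run. For each pair $(e,p)$, take an independent uniform variable $\omega_{e,p}$, from which the rounded reward of any specified action can be generated.

In PEC, Execute uses $\omega_{e,p}$ for position $p$ of the list of epoch $e$, and Sample uses separate variables. Each variable is used at most once, and its action is chosen before it is read. PEC therefore has its correct law.

The serial run uses the same shared seed, and it uses $\omega_{e,p}$ for its $p$-th play after its $(e-1)$-th surprise. It also reads only fresh variables, so Lemma 4.2 applies to it. Its definition does not involve the scheduler.

Let $\mathcal E$ be the event that both of the following hold:

- every result of Sample is accurate in the sense of Lemma 4.3;
- among the first $n$ queries of the serial run, none with $s_k\le n$ has its estimate replaced.

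By Lemma A.1, $\Pr(\mathcal E^c)\le2n2^{-L}\le1/n$.

On $\mathcal E$, each epoch of PEC begins in the same state as the corresponding epoch of the serial run. This follows by induction. From a common state, the list agrees with the serial plays up to the end of the first surprising query, and the two runs use the same rewards at those positions. The executed positions always form a prefix of the list. Hence any surprise announced by PEC is that same query, with the same answer. No level-$L$ query is completed by PEC, because $Ls_L>n$.

It follows that on $\mathcal E$ the confirmed positions of all epochs are distinct plays of the serial run. They are among its first $n$ plays, since PEC has also performed every serial play that precedes them. Each step of $\mathsf A$ uses at least one play, so they belong to its first $n$ steps. If $G_e$ is the confirmed gap of epoch $e$, Lemma 4.2 gives

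$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_eG_e\Big]\le CL^3R_{\mathsf A}(f).$$

The regret of PEC is at most its expected total charge. The total charge never exceeds $n+w\le2n$, so $\mathcal E^c$ contributes at most $2$. On $\mathcal E$, we sum Lemma 4.3 over the epochs, of which there are at most $H$ by Theorem 4.4. This gives the stated bound. ∎

### A.4 Proof of Theorem 4.4

**Epochs.** A coarse surprise at least halves $\mathcal V$, so at most $\log_2|\mathcal V_0|$ of them lead to a new epoch. A fine query uses more than $\varepsilon^{-2}$ plays, so at most $n\varepsilon^2$ are completed. There are thus at most $H$ epochs.

**Blocks.** Each epoch has at most $L$ blocks shorter than $w$ and at most one unfinished block. At most $n/w\le2B$ blocks of length $w$ are finished in the whole run. Hence $O(B+HL)$ blocks are started.

**Rejections.** Estimates lie in $[0,1]$, so a rejection requires $D<|I|\le n$. Since $D$ is a power of two, rejections occur under at most $L$ values of $D$.

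Within an epoch, the intervals rejected under a given value are nested, because $D$ is larger once any of their calls returns. There are thus at most $L^2$ rejections per epoch. Each creates two calls, so Process is called $O(B+HL^2)$ times in total.

**Bits.** Apart from its recursive calls, each call uses $O(L)$ rounds. In a round, an agent sends $O(L)$ integers of magnitude $O(n^2)$, padded to a fixed length. The server sends one bit per round. For each surprise it sends $O(L)$ further bits, giving the index of the query and its median group sum. These broadcasts and the seed determine the whole schedule. ∎

## Appendix B: Lower Bounds

We use two standard facts.

First, consider two Gaussian instances observed up to a common stopping rule. Suppose that on every run the squared differences of their means, summed over the observed plays, are at most $\beta$. Then for every event $E$,

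$$\Pr(E)\le\Pr{}'(E)+\sqrt\beta/2,\qquad\Pr(E)\le\sqrt{e^\beta\Pr{}'(E)}.\tag{4}$$

The first bound is Pinsker's inequality, since the divergence is at most $\beta/2$. The second is Cauchy–Schwarz, since the likelihood ratio has second moment at most $e^\beta$.

Second, under admissible rewards, the median of $L$ groups of $\lceil16/\tau^2\rceil$ plays estimates a mean to within $\tau$, except with probability $2^{-L}$. Indeed, each group fails with probability at most $1/16$ given the earlier groups.

### B.1 Proof for the Uplink Cost: Parts (a) and (c)

**The class.** Let $\ell=2L$, $t=T/m$, $Q=\lceil8MB/m\rceil$ and $N=Pt$. The integer $P\ge2$ and the numbers $\alpha,\delta\in[0,1/2]$ are specified below.

Actions are nonempty strings over $\{1,\dots,N\}$ of length at most $m\ell+1$. The unknown is a string $J$ consisting of $m\ell$ independent uniform digits followed by the digit $1$. Set

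$$f_J(a)=\begin{cases}\frac12+\alpha&\text{if }a=J,\\ 0&\text{if }a\text{ is a proper prefix of }J,\\ \frac12&\text{if }a\text{ first differs from }J\text{ by a smaller digit},\\ \frac12-\delta&\text{if }a\text{ first differs from }J\text{ by a larger digit}.\end{cases}$$

A centralized learner finds the digits in turn, trying $1,2,\dots$ with $O(L)$ plays each until it meets a mean of zero. It then plays $J$. Its regret is at most

$$CL^2m(N\alpha+1).\tag{5}$$

**Parameters.** Let $\lambda=\lfloor N/(4Q)\rfloor$.

In part (a), take $P=4Q$, $\delta=0$ and $u=\infty$. Then $\lambda=t$.

In part (c), take

$$P=\lceil M/\rho\rceil,\qquad u=\lfloor P\lambda/32\rfloor,\qquad\delta=\frac1{4\sqrt u},\qquad\alpha=\frac{\sqrt u}{4Mt}.$$

For large enough $C$, the hypotheses of (c) give $N\ge4Q$, $P<4Q$ and $P^2\ge2048Q$. Consequently

$$1\le\lambda<t,\qquad 8t\le u\le Mt,\qquad u=\Theta\Big(\frac n{\rho^2B}\Big),\qquad u\ge c\rho^2.$$

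In both parts $N\le32n$, so $\log_2|\mathcal F|\le CmL^2$.

**Phases.** Order the plays of each time step by agent, so that a run is a sequence of plays and bits. We divide the run into phases $i=1,\dots,m$.

In phase $i$, put $h=(i-1)\ell+1$. A play is *late* if it first differs from $J$ at a position at least $h$, by a larger digit. An agent is *informed* once it has played a string beginning with $J_{\le h}$. The phase ends at the first of the following events:

1. It contains $Mt$ plays.
2. It contains $u$ late plays.
3. It contains $Q$ uplink bits.
4. An informed agent is about to send a bit.
5. A string beginning with $J_{\le i\ell}$ is played.

Ending 5 takes priority, and no phase follows it. All phases fit within the horizon, and each agent plays at most $t$ times in a phase.

At the start of phase $i$, condition on the entire past and on $J_{<h}$. No string beginning with $J_{<h}$ has been played. All earlier means and phase endings were therefore determined without the remaining digits, which are still uniform.

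We analyze the phase first in the *flat* instance, in which late plays have mean $1/2$. Fix all coins and future noise variables. Define the *blank run* by assigning mean $1/2$ to every string of length at least $h$ that begins with $J_{<h}$, and stopping at ending 1 or 3. The blank run does not depend on $J_{\ge h}$.

Until the flat phase ends, no informed agent has sent a bit. The server, the uninformed agents and all links therefore behave exactly as in the blank run.

**Ending 4 has probability at most $1/2$ in the flat instance.** In the blank run, say that an agent *tries* $j$ when it plays a string beginning with $(J_{<h},j)$. The *report* of $j$ is the first bit sent by an agent that has tried $j$. That agent is its *reporter*. Let $p(j)$ be the index, among the plays of the phase, of the reporter's first try of $j$.

Ending 4 can occur only at the report of $J_h$. In particular, it cannot occur if $J_h$ has no report.

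Call a reported value $j$ *slow* if its reporter makes at least $\lambda$ further plays between $p(j)$ and the report. The report then comes after play $p(j)+M\lambda$. Each bit reports at most $\lambda$ values that are not slow, so there are at most $Q\lambda\le N/4$ such values. In part (a) no value is slow, and the claim follows.

In part (c), divide the plays into at most $2t/\lambda$ consecutive windows of length at most $M\lambda$. Assign each slow value $j$ to the window containing $p(j)$. Set aside the $2u$ largest slow values of each window, or all of them if there are fewer. This sets aside at most $4ut/\lambda\le N/8$ values.

For each remaining slow $j$, choose a set $S_j$ of $2u$ larger slow values from its window. Each agent tries at most $t$ values, so there are at most $Nt$ pairs $(j,j')$ such that the reporter of $j'$ tries $j$. Set aside those $j$ for which this happens for more than $u$ members $j'$ of $S_j$. There are at most $Nt/u\le N/8$ of them.

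Now suppose that $J_h=j$ is slow and has not been set aside. At least $u$ of the plays $p(j')$, $j'\in S_j$, are made by agents that stay uninformed. These plays are late and precede the report of $j$, so the phase ends before that report.

Ending 4 is thus possible for at most $N/4+N/8+N/8=N/2$ values of $J_h$.

**Ending 5 has probability at most $M2^{-\ell}$ in the flat instance.** Ignore endings 2 and 5, which can only lengthen the phase. Fix an agent. For $k\ge h$, let $A_k$ be the event that it plays a string beginning with $J_{\le k}$ during the phase.

The agent's incoming bits are those of the blank run. Until $A_k$ occurs, its rewards depend on $J$ only through $J_{<k}$. Hence $A_k$ is determined by $J_{\le k}$, and given $J_{<k}$ at most $t$ values of $J_k$ cause it. Since $A_k\subseteq A_{k-1}$ for $k>h$,

$$\Pr(A_{i\ell})\le(t/N)^\ell\le2^{-\ell}.$$

A union bound over the agents proves the claim.

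**Return to the true instance.** The true and flat instances differ only on late plays. So (4) applies to the phase for every $J$, with $\beta\le1/16$, and it continues to hold after averaging over $J$.

In the true instance, each phase therefore has ending 4 with conditional probability at most $5/8$. The probability that some phase has ending 5 is at most $m\sqrt{2M}\,2^{-L}\le1/8$. For each $i$, phase $i$ thus occurs and has ending 1, 2 or 3 with probability at least $1/4$.

At most $MB/Q\le m/8$ phases have ending 3. In expectation, at least $m/8$ phases have ending 1 or 2. Ending 1 costs regret at least $\alpha Mt$, and ending 2 costs at least $\delta u$.

The regret averaged over $J$ is consequently at least $\alpha n/8$ in part (a), where ending 2 is impossible. In part (c) it is at least $m\sqrt u/32$. Substituting the parameters into (5) gives the stated values of $R_0$. ∎

### B.2 Proof for the Downlink Cost: Part (b)

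Let $J$ be uniform on $\{0,1\}^m$ and put $\sigma^2=m/(8T)$. There are $m$ probe actions, the $i$-th with mean $\frac12-\sigma J_i$. There is also one action for each $z\in\{0,1\}^m$, with mean $1$ if $z=J$ and $\frac12$ otherwise. A centralized learner finds $J$ with $O(mL/\sigma^2)=O(LT)$ plays.

Let $q$ be the probability that a given agent ever plays $J$. Consider an isolated copy of this agent that guesses its incoming bits uniformly. It plays $J$ with probability at least $2^{-m/4}q$. If all means were $\frac12$, it would play $J$ with probability at most $T2^{-m}$.

Apply (4) up to the moment at which $J$ is first selected, with $\beta=\sigma^2T=m/8$. This gives

$$q\le2^{m/4}\sqrt{e^{m/8}\,T\,2^{-m}}\le\sqrt T\,2^{-m/7}\le\tfrac12.$$

Every other action has gap at least $\frac12$, so the regret is at least $n/4$. ∎

### B.3 Proof of Part (d)

Use the class of Section B.1 with $N=2$, $\delta=0$ and $\alpha=\frac12$. By (5), the centralized regret is at most $CL^2m$.

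Suppose that no string beginning with $J_{\le(i-1)\ell}$ was played before time $i$. The later digits are then uniform given the past. Some play at time $i$ therefore begins with $J_{\le i\ell}$ with probability at most $M2^{-\ell}$.

Hence, with probability at least $1-mM2^{-\ell}\ge\frac12$, nobody plays $J$ in the first $m$ time steps. The regret is at least $Mm/4$. ∎

## Appendix C: Structured Classes

### C.1 Proof of Theorem 6.1

We use the Estimation-to-Decisions scheme of Foster et al. (2021), with a weight update in the style of Catoni (2012) to handle heavy tails.

Let $\phi(z)=z+\sqrt{1+z^2}$. Then $\phi(z)\le1+z+z^2/2$. Since $\phi(z)\phi(-z)=1$, we also have $\ln\phi(z)\ge z-z^2/2$.

Give each $g\in\mathcal V_0$ initial weight $1$. At each step, let $\bar f$ be the weighted average of $\mathcal V_0$. Draw $x$ from a distribution that attains the infimum in the definition of $\mathrm{dec}_\gamma$ at $\bar f$ to within $1/n$. On observing $y$, put $u_g=g(x)-\bar f(x)$ and multiply the weight of $g$ by

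$$\phi\Big(\frac{u_g\,(y-\bar f(x))}{10}\Big)\Big(1-\frac{u_g^2}{50}\Big).$$

Condition on the past and on $x$, and let $u=f(x)-\bar f(x)$. Then $y-\bar f(x)$ has mean $u$ and second moment at most $2$. The expected multiplier is at most

$$\Big(1+\frac{u_gu}{10}+\frac{u_g^2}{100}\Big)\Big(1-\frac{u_g^2}{50}\Big)\le1+\frac{u_gu}{10}.$$

The weighted average of the $u_g$ is zero, so the total weight is a supermartingale.

Now fix $g\in\mathcal V_0$ within $\varepsilon$ of $f$. Using $\ln(1-z)\ge-2z$ for $0\le z\le\frac12$, the expected logarithm of its multiplier is at least

$$\frac{u_gu}{10}-\frac{u_g^2}{20}=\frac{u^2-(u-u_g)^2}{20}\ge\frac{u^2-\varepsilon^2}{20}.$$

By Jensen's inequality, the expected logarithm of its final weight is at most $\ln|\mathcal V_0|$. Summing over the $n$ steps gives

$$\mathbb E\sum u^2\le20\ln|\mathcal V_0|+n\varepsilon^2\le14H.$$

By the choice of the action distributions, $R_{\mathsf A}(f)\le n\,\mathrm{dec}_\gamma(\mathcal F)+14\gamma H+1$. Theorems 4.1 and 4.4 with $B=H$ complete the proof. ∎

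### C.2 The Examples

**Linear, sparse and low-rank classes.** Any class of linear functions on a compact subset of $\mathbb R^d$ satisfies $\mathrm{dec}_\gamma=O(d/\gamma)$ (Foster et al., 2021, Section 6.1). Rescaling the rewards to $[0,1]$ adds one constant feature. Optimizing $\gamma$ in Theorem 6.1 gives regret $\tilde O(\sqrt{dHn}+MH)$.

Volumetric covers at scale $n^{-1/2}$ give $H=O(d\log n)$ for linear functions and $H=O(s\log(dn))$ for sparse ones. For rank-$k$ matrices they give $H=O(pk\log n)$, with $d=p^2$.

**Linear bandits with $K$ actions.** We use phased elimination with robust estimates, as in Camilleri et al. (2021). In the phase with accuracy $\tau=2^{-i}$, draw actions $x$ from a G-optimal design on the surviving set. Its second-moment matrix $\Sigma$, restricted to the span of that set, satisfies $a^\top\Sigma^{-1}a\le d$ for every surviving $a$.

The variable $a^\top\Sigma^{-1}xy$ has conditional mean $f(a)$ and conditional second moment at most $2d$. Medians of means from $O(d\tau^{-2}\log(Kn))$ plays therefore estimate all surviving means to within $\tau$, except with probability $n^{-2}$.

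Eliminate the actions whose estimates are more than $2\tau$ below the best. An optimal action survives, and all survivors have gap at most $4\tau$. Summing over the phases gives $R_{\mathsf A}(f)=O(\sqrt{dn\log(Kn)})$. Now apply Theorem 4.1 with $B=H=O(d\log n)$.

**Lipschitz functions.** The classical bound $\log|\mathcal V_0|=O(\varepsilon^{-p})$ with $\varepsilon=n^{-1/(p+2)}$ gives $H=O(n^{p/(p+2)})$. Run the preceding algorithm on an $\varepsilon$-grid, treating its $O(\varepsilon^{-p})$ points as orthogonal actions. This gives $R_{\mathsf A}(f)=\tilde O(n^{(p+1)/(p+2)})$, which is also the order of $\sqrt{Hn}$. Theorem 4.1 with $B=H$ gives the last row of the table. ∎
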